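\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\Re{\operatorname{Re}}
\def\eps{\varepsilon}

\begin{document}

\title[Mixing and the Strong Law for Gaussian Maxima]{Mixing and the Strong Law for Partial Maxima of Gaussian Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the strong law for partial maxima can fail, for every centering, for a real stationary Gaussian sequence whose correlations tend to zero. For jointly Gaussian Banach-valued sequences that are bounded in mean and uniformly non-degenerate, we find the exact rates of covariance decay that guarantee this law. They are $o(1/\log\log\log n)$ for almost sure convergence in logarithmic mean and $o(1/\log\log n)$ for ordinary almost sure convergence. The first rate is sharp for real stationary sequences. The second is sharp for real non-stationary sequences and for stationary $\ell_\infty$-valued sequences. Real stationary sequences whose correlations have bounded variation and tend to zero need no rate.
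\end{abstract}

\maketitle

\section{Introduction}

The partial maxima $M_n$ of a random sequence obey the strong law of large numbers if $M_n-b_n\to0$ almost surely for some constants $b_n$. For sums of a stationary sequence, the strong law needs only ergodicity and a first moment. For maxima of Gaussian sequences, the classical theorems require the correlations to decay at a certain speed or in a regular way. We determine how much of this is an artifact of the centering, and show that some of it cannot be removed. We begin with two earlier results.\\

{\bf Notation}: We write $Lx=\max\{\log x,1\}$, and $LLx$, $LLLx$ for the iterates. Unless stated otherwise, $m_n$ is a median of $M_n$.

\begin{thmA}[Berman \cite{Be}, Pickands \cite{Pi}]
Let $\{X_k\}$ be a real stationary centered Gaussian sequence with variance one and correlations $r_n$. If $nr_n\to0$, then $\max_{k\le n}X_k-\sqrt{2Ln}\to0$ in probability. If $r_nLn\to0$, then this convergence is almost sure.
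\end{thmA}

\begin{thmB}[Kuelbs and Zinn {\cite[Corollary 2.2]{KZ}}]
Let $X_1,X_2,\dots$ have a common centered Gaussian law on a separable Banach space, with $\Gamma^2=\sup_{\|f\|\le1}\E f^2(X_1)>0$, and let $M_n=\max_{k\le n}\|X_k\|$. Then $\limsup_n[M_n/\Gamma-\sqrt{2Ln}]\le0$ a.s. Suppose also that some $f_0$ of norm one makes $\{f_0(X_k)\}$ a stationary Gaussian sequence with variance $\Gamma^2$ and $(Ln)\E f_0(X_1)f_0(X_n)\to0$. Then $M_n/\Gamma-\sqrt{2Ln}\to0$ a.s.
\end{thmB}

When the correlations decay slowly, $\sqrt{2Ln}$ is the wrong centering. Mittal and Ylvisaker \cite{MY1,MY2} obtained limit laws and strong laws in this range under monotonicity and further regularity assumptions; see also \cite{LM}. Kuelbs and Zinn \cite[Section 4.2]{KZ} point out that whenever some centering works, the medians do. So the general question is when $M_n-m_n\to0$. Convergence in probability requires no rate of decay. This is an instance of superconcentration \cite{Ch,Ta}, and it suggests that mixing, which for a real stationary Gaussian sequence means $r_n\to0$, might also give the strong law.

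Our main result, Theorem \ref{T:main}, shows that it does not. There are mixing stationary Gaussian sequences, with spectral densities, for which almost surely
\[
\limsup_n\,(M_n-m_n)=+\infty\quad\text{and}\quad\liminf_n\,(M_n-m_n)=-\infty .
\]
They can be found under any non-increasing bound $|r_n|\le\rho(n)$ with $\rho(n)LLLn$ unbounded, and their deviations persist on sets of upper logarithmic density one. For deviations of this kind the triple logarithm is exact.

The table summarizes the results. Each line gives the necessary and sufficient condition on a non-increasing $\rho(n)\to0$ for the conclusion to hold for every jointly Gaussian sequence, with a common non-degenerate marginal law, whose covariances at lag $n$ are bounded by $\rho(n)$. The first line is for separable spaces.

\medskip
\begin{center}\small
\begin{tabular}{lll}
Almost sure conclusion & Condition & Necessity is shown by\\ \hline
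$M_n/\Gamma-\sqrt{2Ln}\to0$ & $\rho(n)\sqrt{Ln}\to0$ & real sequences\\
$M_n-m_n\to0$ & $\rho(n)LLn\to0$ & real sequences, and stationary\\
 & & $\ell_\infty$-valued sequences\\
$\frac1{LN}\sum_{n\le N}\frac{|M_n-m_n|}{n}\to0$ & $\rho(n)LLLn\to0$ & real stationary sequences
\end{tabular}
\end{center}
\medskip

\begin{remark}
One case is left open. For stationary sequences that are real, or that take values in a separable space, we do not find the exact rate in the second line. We prove that $\rho(n)LLn\to0$ is sufficient and that $\rho(n)LLLn\to0$ is necessary.
\end{remark}

The positive results use the covariance identity and hypercontractivity in the manner of Chatterjee \cite{Ch}. Tanguy \cite{Ta} used that method to obtain exponential bounds for real stationary sequences with monotone correlations, and Lemma \ref{L:conc} is a variant of his bounds. The counterexample uses a tree of frequencies modelled on the classical construction of Kronecker sets \cite[Chapter 5]{Ru}. When $n$ is large enough for the phases at one level of the tree to line up, $M_n$ contains the sum of the amplitudes at that level. At the next level every frequency splits, and the fluctuation of this sum is replaced by an almost independent one. Thus the same variance produces new fluctuations again and again.

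Section \ref{S:pos} contains the strong laws under a rate of decay. Section \ref{S:reg} shows that regular covariances need no rate. Section \ref{S:fail} gives the stationary counterexamples, and Section \ref{S:lem} proves three lemmas used in the examples.

\section{Strong Laws for Partial Maxima about Their Medians}\label{S:pos}

As in \cite{LT}, $B$ is a real Banach space with a countable set $D$ of functionals such that $\|x\|=\sup_{f\in D}f(x)$. This covers separable spaces and $\ell_\infty$. We call $\{X_k\}$ a Gaussian sequence in $B$ if $\{f(X_k):f\in D,\ k\ge1\}$ is a centered Gaussian family, and we put $M_n=\max_{k\le n}\|X_k\|$. We assume
\begin{equation}\label{H}
\sup_k\E\|X_k\|<\infty,\qquad \inf_k\sup_{f\in D}\E f^2(X_k)>0 .
\end{equation}
This holds if the $X_k$ have a common non-degenerate law. Dependence is measured by
\[
r(t)=\sup\{|\E f(X_j)h(X_k)|:\ f,h\in D,\ |j-k|\ge t\},\qquad \sigma^2=r(0)<\infty .
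\]
For a non-increasing sequence $\rho$ let
\[
\Lambda_2(\rho)=\limsup_n\rho(n)LLn,\qquad \Lambda_3(\rho)=\limsup_n\rho(n)LLLn .
\]
For real sequences, the results and proofs apply equally to $\max_{k\le n}X_k$, on letting $D$ consist of the identity alone.

\begin{theorem}\label{T:pos}
Let $\{X_k\}$ be a Gaussian sequence in $B$ satisfying \eqref{H} and $r(n)\to0$. Then $\E|M_n-m_n|\to0$, and with probability one
\begin{align}
\limsup_{n\to\infty}|M_n-m_n|&\le\sqrt{\Lambda_2(r)},\label{LL}\\
\limsup_{N\to\infty}\frac1{LN}\sum_{n\le N}\frac{|M_n-m_n|}{n}&\le\sqrt{2\Lambda_3(r)}.\label{LLL}
\end{align}
\end{theorem}

\begin{remark}\label{R:center}
We say that the strong law holds in logarithmic mean if $(LN)^{-1}\sum_{n\le N}|M_n-b_n|/n\to0$ a.s. for some constants $b_n$. Since $\E|M_n-m_n|\to0$, this forces $(LN)^{-1}\sum_{n\le N}|b_n-m_n|/n\to0$. Likewise $M_n-b_n\to0$ a.s. forces $b_n-m_n\to0$. Hence, in the setting of Theorem \ref{T:pos}, a strong law that fails with the medians fails with every centering.
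\end{remark}

A first consequence is that Theorem B holds with $\sqrt{Ln}$ in place of $Ln$, and without stationarity.

\begin{corollary}\label{C:class}
Let $X_1,X_2,\dots$ have a common centered Gaussian law on a separable Banach space, with $\Gamma>0$ as in Theorem B. Suppose $f_0$ has norm one, $\{f_0(X_k)\}$ is a Gaussian sequence with variance $\Gamma^2$, and
\[
\sqrt{Ln}\sup_{|j-k|\ge n}|\E f_0(X_j)f_0(X_k)|\to0 .
\]
Then $M_n/\Gamma-\sqrt{2Ln}\to0$ with probability one.
\end{corollary}

Neither \eqref{LL} nor the rate in the corollary can be improved.

\begin{proposition}\label{P:ex}
Let $\rho(n)$ be non-increasing with limit zero. There is a real Gaussian sequence with standard normal terms and $r(n)\le\rho(n)$, $n\ge1$, such that $\limsup_n(M_n-m_n)=\sqrt{\Lambda_2(\rho)}$ a.s. For this sequence, $m_n-\sqrt{2Ln}\to0$ only if $\rho(n)\sqrt{Ln}\to0$.
\end{proposition}

We recall the Gaussian tools that we need. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^N$ and $g_s=sg+\sqrt{1-s^2}g'$. For locally Lipschitz $F,G$ with square integrable gradients, and for measurable $0\le\phi\le1$,
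\begin{align}
\Cov(F(g),G(g))&=\int_0^1\E\langle\nabla F(g),\nabla G(g_s)\rangle\,ds,\label{cov}\\
\E\phi(g)\phi(g_s)&\le(\E\phi(g))^{2/(1+s)}.\label{hyp}
\end{align}
These are the covariance identity and Nelson's hypercontractive inequality \cite{Ch}. Gaussian concentration gives $\E\exp\{\lambda(F-\E F)\}\le e^{\lambda^2\sigma^2/2}$ for $\sigma$-Lipschitz $F$. In particular, for every finite set $I$,
\begin{equation}\label{block}
\E\max_{k\in I}\|X_k\|\le\sup_k\E\|X_k\|+\sigma\sqrt{2\log|I|}.
\end{equation}
For concentration and for the inequalities of Slepian and Sudakov, see \cite[Chapter 3]{LT}.

\begin{lemma}\label{L:hyp}
Let $\tau=\tau(g,J)$ be integer-valued, where $J$ is a random variable independent of $(g,g')$. Let $\tau_s=\tau(g_s,J')$, where $J'$ is a further independent copy of $J$. If $P(\tau\in I)\le p$ for every interval $I$ of $2\ell$ integers, then $P(|\tau-\tau_s|\le\ell)\le2p^{(1-s)/2}$.
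\end{lemma}

\begin{proof}
We may assume $p\le1$. The intervals $I_i=(i\ell,(i+2)\ell]$ cover each integer twice, and any two integers within distance $\ell$ lie in a common $I_i$. Apply \eqref{hyp} to $\phi=P(\tau\in I_i\mid g)$. The probability in question is then at most $\sum_iP(\tau\in I_i)^{2/(1+s)}\le2p^{(1-s)/(1+s)}$.
\end{proof}

\begin{lemma}\label{L:conc}
Under the assumptions of Theorem \ref{T:pos}, let $\Delta_n=M_n-\E M_n$. There is $a>0$ such that for all large $n$ and all $|\lambda|\le(Ln)^{1/5}$,
\[
\E e^{\lambda\Delta_n}\le2\exp\{\lambda^2r(n^a)/2\}.
\]
\end{lemma}

\begin{proof}
Choose $f_k\in D$ with $\E f_k^2(X_k)\ge c_0>0$, and $\ell_0$ with $r(\ell_0)\le c_0/2$. Sudakov's inequality along the multiples of $\ell_0$ gives
\begin{equation}\label{sud}
\E M_n\ge\E\max_{k\le n}f_k(X_k)\ge c\sqrt{Ln}\quad\text{for large }n.
\end{equation}
Fix $n$. By monotone approximation we may replace $D$ by a finite subset containing $f_1,\dots,f_n$, since the constants below do not depend on the subset. Write $f(X_k)=\langle g,\xi_{k,f}\rangle$. Let $(\tau,\phi)$ be the first pair $(k,f)$ attaining $M_n$, and let $(\tau_s,\phi_s)$ be the corresponding pair for $g_s$. Then $\nabla M_n=\xi_{\tau,\phi}$ almost everywhere.

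Let $\ell=\lceil n^a\rceil$. If $a$ is small, \eqref{block} and \eqref{sud} show that the expected maximum over any interval $I$ of at most $2\ell$ indices is below $\E M_n-(c/2)\sqrt{Ln}$. Concentration of the two maxima gives $P(\tau\in I)\le n^{-b}$ for some $b>0$. Put $\eta=(Ln)^{-1/2}$. By Lemma \ref{L:hyp},
\[
P(|\tau-\tau_s|\le\ell)\le2e^{-b\sqrt{Ln}/2},\qquad 0\le s\le1-\eta .
\]
Moreover $\langle\xi_{\tau,\phi},\xi_{\tau_s,\phi_s}\rangle\le r(n^a)+\sigma^2I(|\tau-\tau_s|\le\ell)$.

Let $\psi(\lambda)=\E e^{\pm\lambda\Delta_n}$ for $\lambda\ge0$ and either fixed sign. By \eqref{cov}, and the Cauchy--Schwarz inequality for $s\le1-\eta$,
\begin{align*}
\psi'(\lambda)&=\lambda\int_0^1\E\big[e^{\pm\lambda\Delta_n}\langle\xi_{\tau,\phi},\xi_{\tau_s,\phi_s}\rangle\big]ds\\
&\le\lambda\big(r(n^a)+\sigma^2\eta\big)\psi(\lambda)+2\lambda\sigma^2e^{\lambda^2\sigma^2-b\sqrt{Ln}/4}.
\end{align*}
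Divide by $\psi\ge1$ and integrate. This gives $\log\psi(\lambda)\le\lambda^2r(n^a)/2+o(1)$, uniformly for $\lambda\le(Ln)^{1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:pos}]
For fixed $\lambda>0$, Lemma \ref{L:conc} and Jensen's inequality give $\limsup_n\E|\Delta_n|\le\lambda^{-1}\log4$. Thus $\E|\Delta_n|\to0$. Since $|m_n-\E M_n|\le\E|M_n-m_n|\le\E|\Delta_n|$, the first assertion follows, and we may replace $m_n$ by $\E M_n$ in the others.

Let $t>0$ and $t^2>\Lambda>\Lambda_2(r)$. For large $n$ we have $r(n^a)\le\Lambda/LLn$. Taking $\lambda=tLLn/\Lambda$ gives
\begin{equation}\label{tail}
P(|\Delta_n|>t)\le4\exp\{-t^2LLn/(2\Lambda)\}.
\end{equation}
Fix $\delta>0$. The sets $\{n:k\delta\le\E M_n<(k+1)\delta\}$ are finite intervals, possibly empty. Let $n_k^-\le n_k^+$ be their endpoints. Between these endpoints, monotonicity of $M_n$ gives
\[
\Delta_{n_k^-}-\delta\le\Delta_n\le\Delta_{n_k^+}+\delta .
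\]
By \eqref{block}, $LLn_k^\pm\ge2\log k-C_\delta$. So the right side of \eqref{tail} is $O(k^{-t^2/\Lambda})$ at $n_k^\pm$. The Borel--Cantelli lemma gives $\limsup_n|\Delta_n|\le t+\delta$ a.s., which proves \eqref{LL}.

Now let $t^2>2\Lambda>2\Lambda_3(r)$ and $\theta>1$. Let $A_j$ be the average of $|\Delta_n|$, with weights proportional to $1/n$, over $\theta^j<\log n\le\theta^{j+1}$. On this range $r(n^a)\le\Lambda/\log j$ for large $j$. By Jensen's inequality and Lemma \ref{L:conc}, with $\lambda=t\log j/\Lambda$,
\[
P(A_j>t)\le4\exp\{-\lambda t+\lambda^2\Lambda/(2\log j)\}=4j^{-t^2/(2\Lambda)} .
\]
Hence $\limsup_jA_j\le t$ a.s., and the left side of \eqref{LLL} is at most $\theta t$. This proves \eqref{LLL}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:class}]
The upper bound is in Theorem B. For the lower bound take $\Gamma=1$, and let $r$ refer to the real sequence $\{f_0(X_k)\}$. By \eqref{LL} for its one-sided maxima, it suffices to show that for each $\delta>0$,
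\begin{equation}\label{weak}
P\Big(\max_{k\le n}f_0(X_k)>\sqrt{2Ln}-2\delta\Big)\to1 .
\end{equation}
Fix $\ell$ with $r(\ell)\le1/10$, and let $p=\lfloor\sqrt n/(4\ell)\rfloor$ and $\eps=r(\sqrt n)$. Consider the indices $b\lceil2\sqrt n\rceil+k\ell$, $1\le b,k\le p$. By Slepian's inequality, the maximum over them stochastically dominates
\[
\sqrt\eps\,g_0+\sqrt{1-\eps}\,\max_{b,k}U_{bk},\qquad U_{bk}=\sqrt{1/10}\,g_b+\sqrt{9/10}\,g_{bk},
\]
where the $g$'s are independent standard normal variables. Let $N$ count the $U_{bk}$ exceeding $x=\sqrt{2Ln}-\delta$. Then $\E N\to\infty$ and $\Var N\le\E N+p^3e^{-x^2/1.1}=\E N+o(1)$. So $P(N>0)\to1$. Since $\eps\sqrt{Ln}\to0$, we obtain \eqref{weak}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:ex}]
Let $N_0=0$, $N_j=\lceil\exp\{(jLj)^2\}\rceil$ and $v_j=\min\{\rho(N_j),1/2\}$. With independent standard normal variables $\eta_k,g_j$, put
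\[
X_k=\sqrt{1-v_j}\,\eta_k+\sqrt{v_j}\,g_j,\qquad N_{j-1}<k\le N_j .
\]
Then $r\le\rho$. Apply Lemma \ref{L:noise} below to $\pm\eta$. It shows that the maximum of $|X_k|$ over the $j$th block is $\beta_j+\sqrt{v_j}|g_j|+o(1)$ a.s., where $\beta_j=\sqrt{2(1-v_j)LN_j}$. Since $\beta_j-\beta_{j-1}\ge Lj-o(1)$ and $g_j=O(\sqrt{Lj})$ a.s., the same formula holds for $M_{N_j}$. Hence $m_{N_j}=\beta_j+o(1)$. As $LN_{j+1}\sim LN_j$, the last assertion follows. Finally, $v_j$ is non-increasing and $LLN_j\sim2\log j$, so almost surely
\[
\limsup_j\sqrt{v_j}|g_j|\ge\limsup_j\sqrt{v_j}\max_{j/2\le i\le j}|g_i|=\limsup_j\sqrt{2v_j\log j}=\sqrt{\Lambda_2(\rho)} .
\]
The matching upper bound is \eqref{LL}.
\end{proof}

\section{Strong Laws for Stationary Sequences with Regular Covariances}\label{S:reg}

In this section $B$ is separable and $\{X_k:k\in\mathbb Z\}$ is a stationary Gaussian sequence. Let $c_k(f,h)=\E f(X_0)h(X_k)$, and let $|c|$ denote the supremum of $|c(f,h)|$ over $f,h\in D$. Put
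\[
\omega_i=\max\{|c_k-c_l|:\ 2^i\le|k|,|l|\le2^{i+1}\},\qquad i\ge0 .
\]

\begin{theorem}\label{T:reg}
If $X_0$ is non-degenerate, $r(n)\to0$ and $\sum_i\omega_i<\infty$, then $M_n-m_n\to0$ with probability one.
\end{theorem}

\begin{corollary}
Let $\{X_k\}$ be a real stationary Gaussian sequence with variance one and correlations $r_n\to0$. If $\sum_n|r_n-r_{n+1}|<\infty$, and in particular if $r_n$ is eventually monotone, then $M_n-m_n\to0$ with probability one.
\end{corollary}

The corollary is immediate, since $\omega_i$ is at most the variation of $r_n$ on $[2^i,2^{i+1}]$.

\begin{proof}[Proof of Theorem \ref{T:reg}]
Let $n=2^j$ and $a_j=\E M_n$. For an integer $u$ put
\[
\bar X_u=\frac1n\sum_{u<k\le u+n}X_k,\qquad G_u=\max_{u<k\le u+n}\|X_k-\bar X_u\| .
\]
Let $F_j^+$ and $F_j^-$ be the averages of $G_u$ over $-n/2<u\le0$ and $0\le u<n/2$, respectively. By the ergodic theorem for Bochner integrable sequences \cite[Section 4.2]{Kr}, the averages of the $X_k$ converge a.s. and in $L^1$, in both directions of time. The limits are zero because $r(n)\to0$. So $\max_{|u|\le n}\|\bar X_u\|\to0$ a.s., and therefore
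\begin{equation}\label{sand}
F_j^-\le M_{2n}+o(1),\quad F_j^+\ge M_{n/2}-o(1)\quad\text{a.s.},\qquad \E F_j^\pm=a_j+o(1).
\end{equation}

Replace $\omega_0$ by $\omega_0+2\sigma^2$. We claim that
\begin{equation}\label{varF}
\Var F_j^\pm\le C\sum_{i=0}^j\frac{\omega_i}{1+j-i}.
\end{equation}
As before we may take $D$ finite. Let $J$ be uniform on the $n/2$ values of $u$, and let $(\tau,\phi)$ be the first maximizing pair for $G_J$. Given $J$, let $U$ be uniform on $(J,J+n]$, independently of $g$. Then $\nabla F_j^\pm=\E[\xi_{\tau,\phi}-\xi_{U,\phi}\mid g]$. Let $\tau',\phi',U'$ be defined from $g_s$ with independent randomization. By \eqref{cov},
\[
\Var F_j^\pm=\int_0^1\E\big[(c_{\tau'-\tau}-c_{U'-\tau}-c_{\tau'-U}+c_{U'-U})(\phi,\phi')\big]ds .
\]
Subtract $c_{2n}$ from each of the four terms. All lags are at most $2n$ in absolute value, and for such lags
\[
|c_k-c_{2n}|\le\sum_{i=0}^j\omega_iI(|k|\le2^{i+1}).
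\]
By stationarity $\tau-J$ is independent of $J$, so $P(\tau=t)\le2/n$ for every $t$. With $\ell=2^{i+1}$, Lemma \ref{L:hyp} gives $P(|\tau-\tau'|\le\ell)\le2(4\ell/n)^{(1-s)/2}$. Each of the other three lags is at most $\ell$ in absolute value with probability at most $(2\ell+1)/n$. Integrating over $s$ gives \eqref{varF}.

By stationarity and concentration, $a_{j+i}-a_j\le\sigma\sqrt{2i\log2}$. Also $a_{j+1}-a_j\le\E|\Delta_{2^j}|\to0$, and $a_j\to\infty$ by \eqref{sud}. Fix $\delta>0$ and let $j_k=\min\{j:a_j\ge k\delta\}$. Then $a_{j_k}=k\delta+o(1)$ and $j_{k+1}-j_k\to\infty$. For all large $k$ and all $i\ge1$ we have $j_{k+i}-j_k\ge c\delta^2i^2$. Hence
\[
\sup_i\sum_{k:\,j_k\ge i}\frac1{1+j_k-i}<\infty .
\]
By \eqref{varF}, $\sum_k\Var F_{j_k}^\pm<\infty$, so $F_{j_k}^\pm=k\delta+o(1)$ a.s. Now \eqref{sand} shows that
\[
k\delta-o(1)\le M_n\le(k+2)\delta+o(1),\qquad 2^{j_k+1}\le n\le2^{j_{k+2}-1}.
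\]
The same bounds hold for $\E M_n$, and these ranges cover all large $n$. So $\limsup_n|\Delta_n|\le2\delta$ a.s. Since $m_n-\E M_n\to0$, the theorem follows.
\end{proof}

\section{Mixing Stationary Sequences without a Strong Law}\label{S:fail}

We now show that the regularity in Section \ref{S:reg} cannot be dropped. We also show that \eqref{LLL} is attained by real stationary sequences, up to replacing $2$ by $4-\pi$. The upper logarithmic density of a set $A$ of integers is $\limsup_N(LN)^{-1}\sum_{n\in A,\,n\le N}1/n$.

\begin{theorem}\label{T:main}
Let $\rho(n)$ be non-increasing with limit zero and $0<\Lambda_3(\rho)\le\infty$. There is a real stationary Gaussian sequence, with a spectral density bounded away from zero and $r(n)\le\rho(n)$ for $n\ge1$, that has the following property. For every $0<t<\sqrt{(4-\pi)\Lambda_3(\rho)}$, with probability one both sets
\[
\{n:M_n-m_n>t\}\quad\text{and}\quad\{n:M_n-m_n<-t\}
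\]
have upper logarithmic density one. Here $M_n$ may be either $\max_{k\le n}|X_k|$ or $\max_{k\le n}X_k$.
\end{theorem}

Theorems \ref{T:pos} and \ref{T:main} and Remark \ref{R:center} give an exact criterion.

\begin{corollary}
Let $\rho(n)$ be non-increasing with limit zero. The following are equivalent.
\begin{itemize}
\item[(i)] $\rho(n)LLLn\to0$.
\item[(ii)] Every Gaussian sequence in a Banach space satisfying \eqref{H} and $r(n)\le\rho(n)$, $n\ge1$, obeys the strong law in logarithmic mean.
\item[(iii)] Every non-degenerate real stationary Gaussian sequence with $r(n)\le\rho(n)$, $n\ge1$, obeys the strong law in logarithmic mean.
\end{itemize}
In particular, if (i) fails, then some real stationary Gaussian sequence with $r(n)\le\rho(n)$ does not obey the strong law for any centering.
\end{corollary}

We need some notation. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. An \emph{$\ell$-average} is a sequence $\gamma(t)=\ell^{-1/2}\sum_{u=1}^\ell\eta_{t+u}$ with i.i.d. standard normal $\eta_u$. It is stationary, and its covariances vanish at lags $\ell$ and beyond. Since $\E(\gamma(t)-\gamma(0))^2\le2t/\ell$,
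\begin{equation}\label{freeze}
\E\max_{0\le t\le T}|\gamma(t)-\gamma(0)|\le2/T\qquad\text{if }\ell\ge T^4 .
\end{equation}
A \emph{complex $\ell$-average} $\zeta$ has independent $\ell$-averages as its real and imaginary parts. For any $\theta$, the sequence $\Re\zeta(t)e(\theta t)$ is then stationary and Gaussian, with covariance $(1-|t|/\ell)_+\cos2\pi\theta t$.

\begin{proof}[Proof of Theorem \ref{T:main}]
\emph{Step 1. A tree of frequencies.} For a large integer $S$ put
\[
q=S^{2S},\qquad N_s=q^{S^{4s}}\ \ (S\le s\le2S+1),\qquad T=N_{2S+1},\qquad\ell=T^4 .
\]
Then $N_sq^{S^s}$ divides $N_{s+1}$, and $LLL\ell\sim\log S$.

Consider words in an alphabet of $S$ letters. Write $|b|$ for the length of $b$ and $b|u$ for its initial segment of length $u$. For each $s$, number the words of length $s$ by $\nu(b)=1,\dots,S^s$. If $S\le|b|=s\le2S$, let
\[
\theta_b=\sum_{u=S}^s\frac1{N_uq^{\nu(b|u)}} .
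\]
These frequencies satisfy
\begin{equation}\label{freq}
\theta_b\in\frac1{N_sq^{\nu(b)}}+\frac1{N_s}\mathbb Z,\qquad 0\le\theta_a-\theta_{a|s}\le\frac2{qN_{s+1}}\quad(|a|=2S).
\end{equation}
With independent complex $\ell$-averages $\zeta_a$, define
\[
Y_t=S^{-S}\,\Re\sum_{|a|=2S}\zeta_a(t)e(\theta_at).
\]
This is a stationary Gaussian sequence of variance one, whose covariances vanish at lags $\ell$ and beyond. For $S\le s\le2S$ and $|b|=s$ put
\begin{equation}\label{R}
z_b=S^{-S}\sum_{|a|=2S,\ a|s=b}\zeta_a(0),\qquad R_s=\sum_{|b|=s}|z_b| .
\end{equation}
Then $R_s\le R_{2S}$ and $\E R_{2S}\le2S^S$. By \eqref{freq}, for all $s$ and $0\le t\le N_{s+1}$,
\begin{equation}\label{approx}
\Big|Y_t-\Re\sum_{|b|=s}z_be(\theta_bt)\Big|\le E_S,
\end{equation}
where
\[
E_S=\frac{4\pi}qR_{2S}+S^{-S}\sum_a\max_{0\le t\le T}|\zeta_a(t)-\zeta_a(0)| .
\]
By \eqref{freeze}, $\E E_S\le CS^S(q^{-1}+T^{-1})\to0$ as $S\to\infty$.

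\smallskip
\emph{Step 2. Adding independent noise.} Let $Z$ be a fixed stationary Gaussian sequence, independent of $Y$, with variance $\sigma_Z^2>0$ and finitely many nonzero covariances. The intervals $I_s=[N_s^2,N_{s+1}]$, $S\le s\le2S$, are disjoint. We claim that for each $\eps>0$ and all large $S$, with probability at least $1-\eps$,
\begin{equation}\label{step2}
\Big|\max_{t\le n}(Z_t+\sqrt vY_t)-\sigma_Z\sqrt{2Ln}-\sqrt vR_s\Big|\le\eps
\end{equation}
for all $0\le v\le1$, all $s$ and all $n\in I_s$, and that the same holds for $\max_{t\le n}|Z_t+\sqrt vY_t|$.

By \eqref{approx}, $|Y_t|\le R_s+E_S$ for $t\le N_{s+1}$. In the other direction, apply Lemma \ref{L:align} with $d=S^s$, $N=N_s$ and the coefficients $z_b$. It gives a set $G$, determined by $Y$, with period $N_sq^{S^s}\le N_s^2$ and density at least $q^{-S^s}$, such that
\[
Y_t\ge R_s-2E_S\qquad\text{for }t\in G,\ 0\le t\le N_{s+1}.
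\]
If $n\in I_s$, then $(Ln)^{1/3}\ge S^{4s/3}$, which is much larger than $S^s\log q$. So $G_n=G\cap[1,n]$ has at least $nq^{-S^s}/2\ge n\exp\{-(Ln)^{1/3}\}$ points. Lemma \ref{L:noise} bounds $\max_{t\in G_n}Z_t$ from below and $\max_{t\le n}|Z_t|$ from above, for all these $n$ at once. Together with $\E E_S\to0$, this proves the claim.

\smallskip
\emph{Step 3. The sequence.} Since $\rho$ is non-increasing and $LLL\ell\sim\log S$, we have $\limsup_S\rho(\ell)\log S=\Lambda_3(\rho)$. We use independent copies $Y^{(i)}$ of the construction in Step 1, with increasing parameters $S_i$ and corresponding $T_i,\ell_i$. Let $Z^{(1)}$ be an independent i.i.d. standard normal sequence, and put
\[
v_i=(1-2^{-i})\rho(\ell_i),\qquad Z^{(i+1)}=Z^{(i)}+\sqrt{v_i}\,Y^{(i)} .
\]
Choose the $S_i$ inductively, so large that
\begin{itemize}
\item[(a)] $\rho(\ell_1)\le1$, and $\rho(\ell_i)\log S_i\to\Lambda_3(\rho)$;
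\item[(b)] Step 2 holds for $Z=Z^{(i)}$, $S=S_i$ and $\eps=2^{-i}$;
\item[(c)] $\rho(\ell_{i+1})\le\min\{2^{-i}\rho(\ell_i),\,8^{-i}/T_i\}$.
\end{itemize}
By (c), $v_i\le\rho(\ell_i)-\rho(\ell_{i+1})$, and so $\sum_{k\ge i}v_k\le\rho(\ell_i)$. Hence $X=\lim_iZ^{(i)}$ exists in $L^2$ and is stationary and Gaussian. Its spectral density is the sum of those of its independent components, and so is at least that of $Z^{(1)}$. For $n\ge1$,
\[
r(n)\le\sum_{i:\,\ell_i>n}v_i\le\rho(n).
\]
By (c) and Chebyshev's inequality,
\[
P\Big(\max_{t\le T_i}|X_t-Z^{(i+1)}_t|>2^{-i}\Big)\le T_i4^i\rho(\ell_{i+1})\le2^{-i}.
\]
Let $\sigma_i^2$ be the variance of $Z^{(i)}$, and let $I_s,R_s$ refer to $Y^{(i)}$. With probability at least $1-2^{1-i}$, for all $s$ and all $n\in I_s$,
\begin{equation}\label{step3}
|M_n-\sigma_i\sqrt{2Ln}-\sqrt{v_i}R_s|\le2^{1-i}.
\end{equation}
By Lemma \ref{L:fluct}, $\Var R_s\le1$. Since $v_i\to0$, \eqref{step3} implies $m_n=\sigma_i\sqrt{2Ln}+\sqrt{v_i}\,\E R_s+o(1)$, uniformly over these $s$ and $n$. Thus, with probability tending to one,
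\[
M_n-m_n=\sqrt{v_i}\,(R_s-\E R_s)+o(1)\qquad\text{uniformly in }s\text{ and }n\in I_s .
\]

By (a) and Lemma \ref{L:fluct}, the following event has probability tending to one as $i\to\infty$: there is an $s$ with $M_n-m_n>t$ throughout $I_s$, and an $s'$ with $M_n-m_n<-t$ throughout $I_{s'}$. Almost surely, then, it occurs for infinitely many $i$. Finally,
\[
\frac1{LN_{s+1}}\sum_{n\in I_s}\frac1n=1-2S_i^{-4}+o(1)\to1 .
\]
So both sets have upper logarithmic density one.
\end{proof}

\subsection{An Application to Stationary Sequences in $\ell_\infty$}
With infinitely many coordinates, the same alignment of phases can be used to select a different coordinate at each of many times. This makes the rate in \eqref{LL} sharp for stationary sequences.

\begin{theorem}\label{T:linf}
Let $\rho(n)$ be non-increasing with limit zero and $\Lambda_2(\rho)>0$. There is a stationary Gaussian sequence in $\ell_\infty$, satisfying \eqref{H} and $r(n)\le\rho(n)$ for $n\ge1$, such that $\limsup_n(M_n-m_n)>0$ with probability one. Here $D$ consists of the coordinate functionals and their negatives.
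\end{theorem}

\begin{proof}
Fix $c>0$ with $124c<\Lambda_2(\rho)$. For a large integer $K$ put
\[
q=K^6,\quad N_j=q^{jK^{30}},\quad T=N_{K+1},\quad\ell=T^4,\quad v=c/\log K .
\]
Since $LL\ell\sim31\log K$, there are arbitrarily large $K$ with $4v\le\rho(\ell)$. Take independent real $\ell$-averages $\gamma_0,\dots,\gamma_K$ and complex $\ell$-averages $\zeta_{j,a}$. For $1\le j\le K$ define
\[
Q_t(j)=jK^{-5}\,\Re\sum_{a=1}^q\zeta_{j,a}(t)\,e\Big(\frac t{N_jq^a}\Big),\qquad V_t(j)=\sqrt v\,\gamma_j(t)+Q_t(j).
\]
Then $\Var V_t(j)\le v+K^{-2}\le2v$. We call these variables a block.

In this paragraph $o_P(1)$ refers to $K\to\infty$ and is uniform in all indices. By \eqref{freeze}, replacing each $\ell$-average by its value at time zero changes $V_t(j)$ by $o_P(1)$ for $t\le T$. By Chebyshev's inequality,
\[
jK^{-5}\sum_a|\zeta_{j,a}(0)|=h_j+o_P(1),\qquad h_j=jK\sqrt{\pi/2}.
\]
Let $t\le n=N_{j+1}$. If $j'<j$, then $|Q_t(j')|\le h_j-K+o_P(1)$. If $j'>j$, the phases in $Q_t(j')$ are at most $2\pi/q$, so $Q_t(j')=Q_0(j')+o_P(1)=o_P(1)$. For $j'=j$ we have $|Q_t(j)|\le h_j+o_P(1)$. By Lemma \ref{L:align}, $Q_t(j)=h_j+o_P(1)$ on a subset of $[1,n]$, determined by the block, with at least $nq^{-q}/2\ge n\exp\{-(Ln)^{1/3}\}$ points. Also $\max_j\sqrt v|\gamma_j(0)|$ and $\max_j\sqrt v\gamma_j(0)$ both tend to $\sqrt{2c}$ in probability. Hence, for a fixed $Z$ as in Step 2 above, Lemma \ref{L:noise} gives
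\begin{equation}\label{linf}
\sqrt v\gamma_j(0)-o_P(1)\le\max_{t\le n,\,j'\le K}|Z_t+V_t(j')|-\sigma_Z\sqrt{2Ln}-h_j\le\sqrt v|\gamma_j(0)|+o_P(1)
\end{equation}
for $n=N_{j+1}$, $1\le j\le K$.

Now take independent blocks with parameters $K_i$, where $4v_i\le\rho(\ell_i)$ and $K_{i+1}\ge T_i$. The last condition gives $v_{i+1}\le v_i/2$. Let $Z^{(1)}$ be an independent i.i.d. standard normal sequence, and define
\[
Z^{(i+1)}=Z^{(i)}+\sqrt{2v_i}\,\gamma_0^{(i)},\qquad X_t(i,j)=Z^{(i)}_t+V^{(i)}_t(j),\quad i\ge1,\ 1\le j\le K_i .
\]
Let $\sigma_i^2$ be the variance of $Z^{(i)}$. Choose $K_i$ inductively, so large that with probability at least $1-2^{-i}$ the following hold.
\begin{itemize}
\item The errors in \eqref{linf}, for $Z=Z^{(i)}$, are at most $2^{-i}$.
\item For $n\ge N_1^{(i)}$, the maxima up to time $n$ of $|Z_t^{(i)}|$ and of all $|X_t(i',j)|$ with $i'<i$ are at most $\sigma_i\sqrt{2Ln}+1$.
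\end{itemize}
The second requirement can be met by Lemma \ref{L:noise}, since it concerns finitely many sequences of variance at most $\sigma_i^2$.

For $i'>i$, a union bound gives
\[
P\Big(\max_{t\le T_i,\ j\le K_{i'}}|V^{(i')}_t(j)|>4\sqrt c\Big)\le2K_{i'}^{-2}.
\]
By \eqref{freeze}, $\sum_{l\ge i}\sqrt{2v_l}\max_{t\le T_i}|\gamma_0^{(l)}(t)|$ has bounded expectation. These two facts show that $X_t\in\ell_\infty$ a.s., so that \eqref{H} holds. They also show that, for $n\le T_i$, the coordinates with $i'>i$ exceed $\max_{t\le n}|Z^{(i)}_t|$ by an amount that is bounded in probability.

Since $h_j\ge K_i\to\infty$, with probability tending to one block $i$ attains $M_n$ at all the times $n=N^{(i)}_{j+1}$. At these times \eqref{linf} gives $m_n=\sigma_i\sqrt{2Ln}+h_j+o(1)$ uniformly in $j$, and then
\[
\max_j\big(M_n-m_n\big)\big|_{n=N^{(i)}_{j+1}}\ge\sqrt{2c}-o_P(1).
\]
So $\limsup_n(M_n-m_n)\ge\sqrt{2c}$ a.s.

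Finally, block $l$ contributes to each coordinate a term of variance at most $2v_l$, and its cross covariances vanish at lags $\ell_l$ and beyond. Thus $r(n)\le\sum_{l:\,\ell_l>n}2v_l\le\rho(n)$ for $n\ge1$.
\end{proof}

\section{Properties of the Noise and of the Trigonometric Sums}\label{S:lem}

Here we prove the three lemmas used in the examples. None of them depends on the earlier sections.

\subsection{Maxima over Thin Sets}

\begin{lemma}\label{L:noise}
Let $Z$ be a real stationary Gaussian sequence with variance $\sigma_Z^2>0$ and finitely many nonzero covariances. For each $\eps>0$ there is $n_0$ with the following property. Let $G_n\subseteq\{1,\dots,n\}$ be random sets, independent of $Z$, indexed by a non-random set of integers $n\ge n_0$, with $|G_n|\ge n\exp\{-(Ln)^{1/3}\}$. Then with probability at least $1-\eps$, for all these $n$,
\[
\sigma_Z\sqrt{2Ln}-\eps\le\max_{t\in G_n}Z_t\le\max_{t\le n}|Z_t|\le\sigma_Z\sqrt{2Ln}+\eps .
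\]
\end{lemma}

\begin{proof}
Take $\sigma_Z=1$ and $u=\sqrt{2Ln}$. The series $\sum_tP(|Z_t|>\sqrt{2Lt}+\eps)$ converges, which gives the upper bound. Suppose the covariances vanish at lags $\ell_0$ and beyond. Some residue class modulo $\ell_0$ contains at least $|G_n|/\ell_0$ points of $G_n$, and the corresponding $Z_t$ are independent. For large $n$ we have $P(Z_0>u-\eps)\ge n^{-1}e^{\eps u/2}$. Conditioning on $G_n$,
\[
P\Big(\max_{t\in G_n}Z_t\le u-\eps\Big)\le\exp\big\{-\ell_0^{-1}e^{\eps u/2-(Ln)^{1/3}}\big\}\le n^{-2}.
\]
Summing over $n\ge n_0$ completes the proof.
\end{proof}

\subsection{Alignment of Phases}

\begin{lemma}\label{L:align}
Let $d,N\ge1$ and $q\ge2$ be integers, and let $\theta_a\in(Nq^a)^{-1}+N^{-1}\mathbb Z$ for $1\le a\le d$. For any complex $z_1,\dots,z_d$, the set
\[
G=\Big\{t\in\mathbb Z:\ \Re\sum_az_ae(\theta_at)\ge(1-4\pi/q)\sum_a|z_a|\Big\}
\]
has period $Nq^d$ and density at least $q^{-d}$.
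\end{lemma}

\begin{proof}
Periodicity is clear. Let $t_0=N\sum_{b=1}^dx_bq^{b-1}$, with digits $0\le x_b<q$. Modulo one, $\theta_at_0$ lies in $[x_a/q,(x_a+1)/q)$. Choose $x_a$ so that this arc contains $-(\arg z_a)/2\pi$.

Divide $(\mathbb R/\mathbb Z)^d$ into $q^d$ boxes of side $1/q$. One box contains $(\theta_at)_{a\le d}$ for at least a fraction $q^{-d}$ of the residues $t$ modulo $Nq^d$. Fix one such residue $t_1$. For every such $t$, each number $z_ae(\theta_a(t_0+t-t_1))$ has argument at most $4\pi/q$ in absolute value. Since $\cos x\ge1-|x|$, we get $t_0+t-t_1\in G$.
\end{proof}

\subsection{Fluctuations of the Sums of Amplitudes}
We use the following theorem of Bentkus \cite{Bn}. If $\xi_1,\dots,\xi_m$ are i.i.d. in $\mathbb R^d$, with mean zero and identity covariance, then the law of $m^{-1/2}\sum_i\xi_i$ differs from the standard Gaussian law, on every convex set, by at most $Cd^{1/4}m^{-1/2}\E|\xi_1|^3$.

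\begin{lemma}\label{L:fluct}
The variables $R_s$ in \eqref{R} have variance $\kappa=2-\pi/2$. For each $\eps>0$ and either choice of sign, as $S\to\infty$,
\[
P\Big(\max_{S\le s\le2S}\pm(R_s-\E R_s)>(1-\eps)\sqrt{(4-\pi)\log S}\Big)\to1 .
\]
\end{lemma}

\begin{proof}
For $|b|=s$, the variables $w_b=S^{s/2}z_b$ are independent standard Gaussian vectors in $\mathbb R^2$, and $\Var|w_b|=\kappa$. So $\Var R_s=\kappa$.

Let $|b'|=s+j$. If $b'$ does not extend $b$, then $w_b$ and $w_{b'}$ are independent. If it does, their cross covariance is $S^{-j/2}$ times the identity. The function $w\mapsto|w|$ is even, so its Hermite expansion has no term of degree one. Therefore $0\le\Cov(|w_b|,|w_{b'}|)\le\kappa S^{-j}$. Summing over the $S^{s+j}$ words $b'$ gives
\begin{equation}\label{covR}
0\le\Cov(R_s,R_{s+j})\le S^{s+j}S^{-s/2}S^{-(s+j)/2}\kappa S^{-j}=\kappa S^{-j/2}.
\end{equation}
For large $S$, the covariance matrix of $(R_s)_{S\le s\le2S}$ thus has smallest eigenvalue at least $\kappa/2$.

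Group the words by their initial segments of length $S$. This writes $(R_s-\E R_s)_s$ as $m^{-1/2}\sum_{i\le m}\xi_i$, with $m=S^S$ and i.i.d. vectors $\xi_i$ in $\mathbb R^{S+1}$. Each coordinate of $\xi_1$ is a normalized sum of independent copies of $|w_b|-\E|w_b|$. Its fourth moment is therefore bounded, and $\E|\xi_1|^3\le CS^{3/2}$. The event $\{\max_s\pm x_s\le t\}$ is convex. By the theorem of Bentkus, we may replace $(R_s-\E R_s)_s$ by the Gaussian vector with the same covariance, at a cost of at most $CS^{7/4-S/2}$ in probability.

By \eqref{covR} and Slepian's inequality, the maximum of that Gaussian vector stochastically dominates
\[
\sqrt\kappa\,\Big(S^{-1/4}g_0+(1-S^{-1/2})^{1/2}\max_{1\le i\le S+1}g_i\Big),
\]
with independent standard normal $g_i$. Divided by $\sqrt{2\kappa\log S}$, this tends to one in probability. Since $2\kappa=4-\pi$, the lemma is proved.
\end{proof}

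\end{document}
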